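\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Spd}{\mathbb{S}_{++}}
\newcommand{\zprox}{\operatorname{zprox}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\title{Linear convergence of zeroth-order proximal point algorithms\\
to local minimizers for almost every sampling covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

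\begin{abstract}
The Zeroth-Order Proximal Point Algorithm (ZOPPA) moves to a Gibbs-weighted average of Gaussian
queries around the current point. Naldi, Labarri\`ere, Molinari and Villa proved that, at a fixed
temperature, it converges to a stationary point of a smoothed objective, the soft Moreau envelope.
Their theorem gives no rate, and the limit need not be a local minimizer. We remove both
limitations for almost every covariance of the queries. The objective is not perturbed, and we
assume only that its Gibbs weight is integrable. The key result is that, for \emph{every} such
objective, the envelope is a Morse function for almost every covariance. ZOPPA then converges
linearly from every initial point, and to a strict local minimizer of the envelope from almost
every one. After a small random perturbation of the covariance, with high probability only
$O(\log(1/\varepsilon))$ iterates fail to be $\varepsilon$-stationary, uniformly over objectives
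with a given dimension and initial gap. An explicit planar example shows that a generic scalar
stepsize does not suffice. We also prove convergence with varying stepsizes and temperatures, and
show that logarithmic batch growth is the exact threshold for convergence of the sampled method.
\end{abstract}

\section{Introduction}

Suppose that an objective $f$ on $\R^d$ can be evaluated but not differentiated, and that we wish
to solve
\begin{equation}\label{eq:P}\tag{P}
\min_{x\in\R^d}f(x).
\end{equation}
One way to bring proximal methods to this setting is the Zeroth-Order Proximal Operator (ZOPO) of
Osher, Heaton and Wu Fung \cite{OHF}. For a temperature $\delta>0$ and a symmetric positive
definite stepsize matrix $\Lambda$, it reads
\begin{equation}\label{eq:zopo}
\zprox^\delta_{\Lambda,f}(x)=
\frac{\E_{y\sim\mathcal N(x,\delta\Lambda)}\bigl[y\,e^{-f(y)/\delta}\bigr]}
{\E_{y\sim\mathcal N(x,\delta\Lambda)}\bigl[e^{-f(y)/\delta}\bigr]}.
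\end{equation}
The customary choice is $\Lambda=\lambda I$. Iterating \eqref{eq:zopo} gives ZOPPA, and replacing
the expectations by sample means gives its implementable version, S-ZOPPA.

The main theorem of Naldi, Labarri\`ere, Molinari and Villa \cite[Theorem 2]{NLMV} concerns
$\Lambda=\lambda I$ and a fixed $\delta$. If $f$ is continuous, attains its minimum and
$e^{-f/\delta}$ is integrable, then the ZOPPA iterates have finite length and converge to a
stationary point of the soft Moreau envelope of $f$. The proof uses the {\L}ojasiewicz inequality,
whose exponent and constant are unknown. It therefore says neither how fast the limit is
approached nor whether the limit is a local minimizer.

\paragraph{The role of the covariance.}
Both questions have simple answers if the stationary points of the envelope are nondegenerate. For
a black-box objective this cannot be checked, and it can fail for a whole interval of scalar
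stepsizes (Proposition~\ref{prop:example}). The usual remedy is to add a random linear term to $f$
and invoke Sard's theorem. That changes problem \eqref{eq:P}, and when $f$ grows sublinearly it
makes the objective unbounded below. We leave $f$ untouched and show that it is enough to move
$\Lambda$ by an arbitrarily small generic amount. This costs no function evaluations: using
$\Lambda=\lambda A$ is the same as running the algorithm of \cite{NLMV} on $f\circ A^{1/2}$.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Nondegeneracy for every objective.} If $e^{-f/\delta}$ is integrable, the envelope is
a Morse function for almost every $\Lambda$ (Theorem~\ref{thm:morse}). Here $f$ may be
discontinuous and may take the value $+\infty$.
\item \textbf{Linear convergence to local minimizers.} For these $\Lambda$, ZOPPA converges
linearly from every initial point, and almost every initial point leads to a strict local
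minimizer of the envelope (Theorem~\ref{thm:linear}). We also prove a logarithmic complexity bound
that is uniform in $f$ (Theorem~\ref{thm:rates}).
\item \textbf{Varying parameters.} Convergence with varying stepsizes and temperatures is left open
in \cite{NLMV}. We prove it, with finite length, for schedules of bounded variation with a generic
positive limit (Theorem~\ref{thm:schedule}).
\item \textbf{The batch-size threshold for S-ZOPPA.} For almost every $\Lambda$, bounded runs
converge almost surely to a strict local minimizer of the envelope when the batch sizes satisfy
$N_k/\log k\to\infty$, and this condition is necessary (Theorem~\ref{thm:sampled}). The earlier
nonconvex guarantee requires faster than cubic growth.
\end{itemize}
Section~\ref{sec:setting} gives the setting and the nondegeneracy theorem, and
Section~\ref{sec:main} the convergence results. Appendix~\ref{app:prelim} collects preliminaries
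and discusses earlier work. The proofs are in Appendices~\ref{app:main}
and~\ref{app:perturbed}.

\section{Problem setting and algorithm}\label{sec:setting}

We write $\Sym$ for the symmetric $d\times d$ matrices and $\Spd$ for the positive definite ones.
``Almost every matrix'' refers to Lebesgue measure on $\Sym$.

\begin{assumption}\label{ass}
Let $\delta>0$ and let $f:\R^d\to\R\cup\{+\infty\}$ be measurable. We use two conditions.
\begin{itemize}
\item[(A1)] $f$ is real-valued and continuous, and it attains its minimum.
\item[(A2)] $0<C_\delta:=\int e^{-f(y)/\delta}\,dy<\infty$.
\end{itemize}
\end{assumption}

Together they are the standing assumption of \cite{NLMV}. Theorems~\ref{thm:morse},
\ref{thm:linear} and~\ref{thm:rates} need only (A2).

\begin{algorithm}[H]
\caption{ZOPPA with a stepsize matrix}\label{alg:zoppa}
\begin{algorithmic}
\STATE \textbf{Input:} $x^0\in\R^d$, $\delta>0$, $\Lambda\in\Spd$
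\FOR{$k=0,1,\dots$}
\STATE $x^{k+1}=\zprox^\delta_{\Lambda,f}(x^k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The \emph{soft Moreau envelope} is
\[
f^{\Lambda,\delta}(x)=-\delta\log\E_{y\sim\mathcal N(x,\delta\Lambda)}\bigl[e^{-f(y)/\delta}\bigr].
\]
Under (A2) it is real analytic and coercive, and
$\zprox^\delta_{\Lambda,f}(x)=x-\Lambda\nabla f^{\Lambda,\delta}(x)$.

\begin{definition}
A matrix $\Lambda\in\Spd$ is \emph{regular} for $(f,\delta)$ if $f^{\Lambda,\delta}$ is a Morse
function, that is, if its Hessian is invertible at each of its stationary points.
\end{definition}

\begin{theorem}[Generic nondegeneracy]\label{thm:morse}
Let $f$ satisfy (A2). Then almost every $\Lambda\in\Spd$ is regular. Moreover, for almost every
$A\in\Spd$, the matrix $\lambda A$ is regular for all but countably many $\lambda>0$.
\end{theorem}

See Appendix~\ref{app:morse} for the proof. The theorem is not an instance of parametric
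transversality, because $0$ need not be a regular value of
$(\Lambda,x)\mapsto\nabla f^{\Lambda,\delta}(x)$. The argument involves the derivatives of the
envelope of all orders.

\section{Main results}\label{sec:main}

\subsection{Convergence of ZOPPA}

Our main theorem strengthens the conclusion of \cite[Theorem 2]{NLMV} in two ways.

\begin{theorem}\label{thm:linear}
Let $f$ satisfy (A2). For every regular $\Lambda$, hence for almost every $\Lambda\in\Spd$,
Algorithm~\ref{alg:zoppa} has the following properties.
\begin{enumerate}
\item[(i)] For every $x^0$ there are a stationary point $x^\star$ of $f^{\Lambda,\delta}$ and
constants $C>0$, $q\in(0,1)$ with
\[
\|x^k-x^\star\|+\|\nabla f^{\Lambda,\delta}(x^k)\|\le Cq^k\qquad\text{for all }k.
\]
\item[(ii)] For all $x^0$ in an open set of full measure,
$\nabla^2f^{\Lambda,\delta}(x^\star)\succ0$. In particular $x^\star$ is a strict local minimizer of
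$f^{\Lambda,\delta}$.
\end{enumerate}
\end{theorem}

The constants in (i) depend on $f$, $\Lambda$ and $x^0$. To state a bound that is uniform in $f$,
fix $\lambda>0$ and put
\[
\mathcal M(x)=C_\delta\Big/\int\exp\Bigl(-\frac{f(y)}{\delta}-\frac{\|y-x\|^2}{2\lambda\delta}\Bigr)dy .
\]
The number $\delta\log\mathcal M(x^0)$ is an initial gap. It is the difference between
$f^{\lambda I,\delta}(x^0)$ and the lower bound
$\frac{d\delta}{2}\log(2\pi\lambda\delta)-\delta\log C_\delta$ on the envelope.

\begin{theorem}[Uniform rates]\label{thm:rates}
For all $d\ge1$ and $M\ge2$ there are constants $C,\nu$, depending only on $d$ and $M$, with the
following property. Let $f$ satisfy (A2), and let $\lambda>0$, $\varrho\in(0,\frac12]$ and
$\beta\in(0,1)$. Draw $A$ uniformly from $\{A\in\Sym:\|A-I\|\le\varrho\}$ and set
$\Lambda=\lambda A$. With probability at least $1-\beta$, every run of Algorithm~\ref{alg:zoppa}
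with $\mathcal M(x^0)\le M$ satisfies
\[
\sum_{k\ge0}\|\nabla f^{\Lambda,\delta}(x^k)\|\le\frac{C}{(\beta\varrho)^{\nu}}\sqrt{\frac\delta\lambda}
\]
and, for all $\varepsilon\in(0,1]$,
\[
\#\Bigl\{k:\|\nabla f^{\Lambda,\delta}(x^k)\|>\varepsilon\sqrt{\delta/\lambda}\Bigr\}
\le\frac{C}{(\beta\varrho)^{\nu}}\log\frac2\varepsilon .
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:linear}. For comparison, \cite{NLMV} shows that the
sum is finite without bounding it, and the descent inequality there bounds the count by
$2\varepsilon^{-2}\log M$. Our $C$ and $\nu$ come from a compactness argument and are not explicit.

\paragraph{Sketch of proof.}
Let $u(\Gamma,\cdot)$ be the convolution of $e^{-f/\delta}$ with $\mathcal N(0,\Gamma)$. For
$\Gamma=\delta\Lambda$ it has the same stationary points as the envelope. Moving $\Gamma$ in a
direction $vv^\top$ runs the one-dimensional heat equation in the direction $v$.

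\textbf{Step 1 - A family of degenerate points.} If the bad covariances had positive measure, there
would be a degenerate stationary point $x(\Gamma)$ depending smoothly on $\Gamma$ in an open set.
We may assume that its Hessian $H(\Gamma)$ has constant rank.

\textbf{Step 2 - The Hessian is frozen along its kernel.} By the heat equation, $H/2$ is the
gradient of $\Gamma\mapsto u(\Gamma,x(\Gamma))$, so the derivative of $H$ is a symmetric operator on
$\Sym$. It follows that $H$ does not change in the directions $vv^\top$ with $v\in\ker H$. In these
directions $x(\Gamma)$ moves parallel to $\ker H$.

\textbf{Step 3 - Flatness to all orders.} Differentiating repeatedly in these directions shows that
all derivatives of $u$ along $\ker H$ vanish. Then $u$ is constant on a line, although it is
positive and tends to zero at infinity.

\textbf{Step 4 - Rates.} Steps 1 to 3 tolerate polynomially small errors. This bounds the measure of
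the nearly degenerate covariances, uniformly in $f$. For the other covariances, the small step
lengths satisfy a discrete convexity inequality that forces geometric decay or geometric growth.

\subsection{Discussion on the parameter $\Lambda$}

For $d=1$, Theorems~\ref{thm:morse} and~\ref{thm:linear} apply to the algorithm of \cite{NLMV} as
it stands, for all but countably many $\lambda$. In higher dimension one might hope that a generic
scalar stepsize is still enough. It is not.

\begin{proposition}\label{prop:example}
Let $d=2$, $\delta=1$ and
\[
f(y)=\tfrac12\|y\|^2-\log\Bigl(y_1^4+2y_1^2+\tfrac{10}{3}y_2^4-4y_2^2+5\Bigr).
\]
This function is real analytic and satisfies (A1) and (A2). For \emph{every}
$\lambda\in(0,\frac14)$, the point $x_\lambda=\bigl(\sqrt{(1+\lambda)(1-4\lambda)},\,0\bigr)$ is
stationary for $f^{\lambda I,1}$ and is not a local minimizer. From a nonempty open set of initial
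points, ZOPPA with $\Lambda=\lambda I$ converges to $x_\lambda$, and $k\|x^k-x_\lambda\|$ has a
finite positive limit.
\end{proposition}

Thus both parts of Theorem~\ref{thm:linear} can fail on a whole interval of scalar stepsizes.
Adding a quadratic in further variables gives such an example for every $d\ge2$.

A weaker second-order property does hold for all $\Lambda$, and it is enough to control the
gradient of the original objective.

\begin{proposition}\label{prop:transfer}
Let $f$ satisfy (A1) and (A2) and have an $L$-Lipschitz gradient. For every $\Lambda\in\Spd$ and
almost every $x^0$, the limit $x^\star$ of Algorithm~\ref{alg:zoppa} satisfies
\[
\nabla^2f^{\Lambda,\delta}(x^\star)\succeq0,\qquad \|\nabla f(x^\star)\|\le L\sqrt{\delta\tr\Lambda}.
\]
\end{proposition}

For $\Lambda=\lambda I$ the bound is $L\sqrt{d\lambda\delta}$, for every $\lambda>0$. In
\cite{NLMV} this value is obtained for convex $f$. The nonconvex bounds of \cite[Theorem 3]{NLMV}
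hold for all $x^0$, but they require $\lambda<1/L$, or extra structure and an exponential factor.
The two propositions are proved in Appendix~\ref{app:example}.

\subsection{Varying stepsizes and temperatures}

\begin{theorem}\label{thm:schedule}
Let $f$ satisfy (A1) and (A2), and let $\Lambda$ be regular for $(f,\delta)$. Let
$(\Lambda_k,\delta_k)\in\Spd\times(0,\infty)$ converge to $(\Lambda,\delta)$, with
\[
\sum_k\bigl(\|\Lambda_{k+1}-\Lambda_k\|+|\delta_{k+1}-\delta_k|\bigr)<\infty .
\]
If $(\delta_k)$ is not constant, assume also that $C_{\delta'}<\infty$ for some $\delta'>\delta$.
Then, for every $x^0$, the iterates $x^{k+1}=\zprox^{\delta_k}_{\Lambda_k,f}(x^k)$ converge to a
stationary point of $f^{\Lambda,\delta}$, and $\sum_k\|\nabla f^{\Lambda_k,\delta_k}(x^k)\|<\infty$.
\end{theorem}

See Appendix~\ref{app:schedule} for the proof. The theorem covers continuation strategies such as
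the one proposed in \cite{NLMV}. Take $\Lambda_k=\lambda_kA$, where $\lambda_k$ and $\delta_k$ are
nonincreasing with prescribed positive limits, and assume (A2) at $\delta_0$. For almost every $A$,
all such schedules give convergence, however slowly or adaptively they decrease.

\subsection{Convergence of S-ZOPPA}

\begin{algorithm}[H]
\caption{S-ZOPPA with a stepsize matrix}\label{alg:szoppa}
\begin{algorithmic}
\STATE \textbf{Input:} $x^0\in\R^d$, $\delta>0$, $\Lambda\in\Spd$, deterministic batch sizes $N_k\ge1$
\FOR{$k=0,1,\dots$}
\STATE draw fresh independent samples $y_1,\dots,y_{N_k}\sim\mathcal N(x^k,\delta\Lambda)$
\STATE $x^{k+1}=\sum_iy_ie^{-f(y_i)/\delta}\big/\sum_ie^{-f(y_i)/\delta}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sampled}
Let $f$ satisfy (A1) and (A2). Suppose that $\Lambda$ is regular or that $f^{\Lambda,\delta}$ is
convex. Let $(N_k)$ be nondecreasing and unbounded, and run Algorithm~\ref{alg:szoppa}.
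\begin{enumerate}
\item[(i)] If $N_k/\log k\to\infty$, then almost surely either $x^k$ converges to a strict local
minimizer of $f^{\Lambda,\delta}$, or $\|x^k\|\to\infty$. The second event has probability at most
$C\sum_ke^{-cN_k}$, where $c,C>0$ do not depend on $(N_k)$.
\item[(ii)] If $N_k/\log k\not\to\infty$, then almost surely $(x^k)$ does not converge.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:sampled} for the proof. The probability of escape in (i) becomes arbitrarily
small when a large constant is added to all $N_k$. For $\Lambda=\lambda I$,
\cite[Theorem 7]{NLMV} assumes a convex envelope, bounded iterates and
$\sum_kN_k^{-1/2}<\infty$. The revised version of that paper (Theorem 5.1 there) also treats
nonconvex envelopes. It obtains a stationary limit assuming bounded iterates and
$\sum_kk^{2\alpha}/N_k<\infty$ for some $\alpha>1$.

\section{Conclusion}

A generic sampling covariance makes the soft Moreau envelope nondegenerate, whatever the objective.
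This turns convergence of ZOPPA to a stationary point into linear convergence to a local minimizer
of the envelope. It also makes convergence stable under changing parameters and under sampling with
slowly growing batches.

We have not obtained explicit values for the constants in Theorem~\ref{thm:rates}.
Theorem~\ref{thm:schedule} does not cover $\Lambda_k\to0$, and Theorem~\ref{thm:sampled} bounds the
probability of escape to infinity without showing that it is zero. We also do not know whether
generic diagonal matrices suffice in Theorem~\ref{thm:morse}.

\appendix

\section{Preliminaries}\label{app:prelim}

\paragraph{Notation.}
We set $n=\dim\Sym=d(d+1)/2$ and $\langle S,S'\rangle=\tr(SS')$. Lebesgue measure is $\vol$. The
symbol $\nabla$ refers to the variable $x$, and $\partial_S$ is the derivative with respect to the
covariance in the direction $S\in\Sym$. Positive constants $c,C$ may change from line to line.

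\subsection{Gaussian convolutions}

Let $\mathcal P$ be the set of positive Borel measures on $\R^d$ of mass at most one. For
$p\in\mathcal P$ and $\Gamma\in\Spd$, define
\[
Z_p(\Gamma,x)=\int e^{-\frac12(x-y)^\top\Gamma^{-1}(x-y)}\,p(dy),\qquad
u_p(\Gamma,x)=\det(2\pi\Gamma)^{-1/2}Z_p(\Gamma,x).
\]
For the Gibbs measure $p=C_\delta^{-1}e^{-f/\delta}dy$ we have
$f^{\Lambda,\delta}=-\delta\log u_p(\delta\Lambda,\cdot)-\delta\log C_\delta$.

The integrand is holomorphic in $(\Gamma,x)$ and bounded uniformly in $y$ on a complex neighborhood
of each real point. Hence $u_p$ is real analytic on $\Spd\times\R^d$. By dominated convergence,
$u_p(\Gamma,x)\to0$ as $\|x\|\to\infty$. The Fourier transform of the Gaussian kernel gives the heat
equations
\begin{equation}\label{eq:heat}
\partial_Su_p=\tfrac12\langle\nabla^2u_p,S\rangle\qquad(S\in\Sym).
\end{equation}
As a function of $y$, each derivative of the kernel vanishes at infinity and depends continuously on
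$(\Gamma,x)$ in the supremum norm. We use two consequences. First, each derivative of $u_p$ is
bounded uniformly in $p\in\mathcal P$, $x\in\R^d$ and $\Gamma$ in a compact subset of $\Spd$.
Second, it is jointly continuous in $(p,\Gamma,x)$ for the vague topology, in which $\mathcal P$ is
sequentially compact.

\paragraph{Normal coordinates.}
Assume (A2). The change of variables $x\mapsto(\delta\Lambda)^{-1/2}x$ makes the sampling covariance
equal to $I$. It turns ZOPO into
\[
T(x)=x+\nabla U(x),\qquad U=\log Z_{\tilde p}(I,\cdot)\le0,
\]
where $\tilde p$ is the image of the Gibbs measure. The envelope becomes $-\delta U$ plus a
constant, and the superlevel sets of $U$ are compact. As in \cite{NLMV}, differentiating under the
integral shows that $T(x)$ is the mean, and
\begin{equation}\label{eq:cov}
DT(x)=I+\nabla^2U(x)\succ0
\end{equation}
is the covariance, of the probability measure $\mu_x\propto e^{-\|x-y\|^2/2}\tilde p(dy)$. This
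covariance is positive definite because $\mu_x$ has a density. Taylor's formula and \eqref{eq:cov}
give
\begin{equation}\label{eq:ascent}
U\bigl(x+t\nabla U(x)\bigr)\ge U(x)+\tfrac t2\|\nabla U(x)\|^2\qquad(0\le t\le1).
\end{equation}

\subsection{Earlier work and cited results}

ZOPPA is Gaussian mean shift for the Gibbs measure. For finite data sets, mean shift is known to
converge by the {\L}ojasiewicz inequality, with rates that depend on its exponent \cite{YT}, and to
converge linearly when the limit is a nondegenerate mode \cite{CP}. Damon \cite{Dam} describes the
stationary points of \emph{generic} solutions of the heat equation, whereas our initial datum is
arbitrary. For $d=1$, Theorem~\ref{thm:morse} reduces to the classical fact that multiple zeros of
a solution of the heat equation do not persist \cite{Ang}. We know of no earlier statement for
$d\ge2$.

Several ideas in the proofs are borrowed. Using \eqref{eq:heat} to propagate the vanishing of
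derivatives is modelled on the work of Andreotti and Mayer on theta functions \cite{AM}. The
freezing of the Hessian is a variant of the fact that gradient maps of constant rank have affine
fibers \cite{HN}. Approximation by Taylor polynomials on small cubes is Yomdin's method \cite{Yom}.
Theorem~\ref{thm:rates} is in the spirit of smoothed analysis \cite{ST,CC}, with the perturbation
placed in the algorithm. Lemma~\ref{lem:vanishing} is a standard Lyapunov argument, of the kind used
for Monte Carlo EM in \cite{FM}. Our proof that S-ZOPPA avoids saddles follows the general plan of
\cite{Pem,BD}.

We use the following results without proof.
\begin{enumerate}
\item[(R1)] \emph{Yomdin--Gromov lemma} (\cite{Yom,Gro}; for families, \cite[Section 5]{PW}). Given
a semialgebraic family of subsets of a unit cube and an integer $r$, there is a constant $C$ such
that each member of dimension $\ell$ is the union of the images of at most $C$ maps of class $C^r$
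on $(0,1)^\ell$, whose partial derivatives of orders $1,\dots,r$ are bounded by one.
\item[(R2)] \cite[Theorem 2]{Lee}. If $T:\R^d\to\R^d$ is $C^1$ and $DT$ is everywhere invertible,
then the points whose orbit converges to a fixed point where $DT$ has an eigenvalue of modulus
greater than one form a null set.
\item[(R3)] \emph{Stable manifold theorem} \cite{Shub}. Near a hyperbolic fixed point of a smooth
local diffeomorphism, there is a forward invariant $C^1$ graph over the stable subspace, tangent to
that subspace at the fixed point.
\item[(R4)] Real analytic sets are locally connected \cite{Loj}. In particular they have countably
many connected components.
\end{enumerate}

\section{Nondegeneracy and linear convergence: proofs}\label{app:main}

\subsection{Nearly degenerate covariances: proof of Theorem~\ref{thm:morse}}\label{app:morse}

Write $G_p=(\nabla u_p,\det\nabla^2u_p)$. We prove the following uniform estimate.

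\begin{proposition}\label{prop:gap}
Let $\mathcal K\subset\Spd$ be compact and $m>0$. There are $K,\kappa>0$, depending only on $d$,
$\mathcal K$ and $m$, such that for all $p\in\mathcal P$ and $\eta\in(0,1]$ the set
\[
E(p,\eta)=\bigl\{\Gamma\in\mathcal K:\ u_p(\Gamma,x)\ge m\text{ and }\|G_p(\Gamma,x)\|\le\eta
\text{ for some }x\in\R^d\bigr\}
\]
has volume at most $K\eta^\kappa$.
\end{proposition}

We first localize in $x$. The kernel is bounded and decays uniformly for $\Gamma\in\mathcal K$. So
there are $R,m'>0$ such that $u_p(\Gamma,x)\ge m$ with $\Gamma\in\mathcal K$ implies
$p(B(x,R))\ge m'$. A maximal disjoint family of balls $B(x,R)$ of mass at least $m'$ has at most
$1/m'$ members. Hence all the relevant $x$ lie in at most $1/m'$ balls of radius $2R$. After
translating $p$, it suffices to bound $\vol\pi(Q(p,\eta))$, where $\pi(\Gamma,x)=\Gamma$ and
\[
Q(p,\eta)=\bigl\{(\Gamma,x):\ \Gamma\in\mathcal K,\ \|x\|\le2R,\ u_p(\Gamma,x)\ge m,\
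\|G_p(\Gamma,x)\|\le\eta\bigr\}.
\]

\begin{lemma}[Smooth selection]\label{lem:selection}
For every integer $r\ge2$ there is $c_r\in(0,1/r]$, independent of $p$ and $\eta$, with the
following property. Put $h=\eta^{1/r}$ and $w=h^{n+d+1}$. If $h\le c_r$ and
$\vol\pi(Q(p,\eta))\ge h$, then there are an open ball $O\subset\Spd$ of radius $c_rw^2$ and a
$C^r$ map $x:O\to\R^d$ such that, on $O$,
\begin{gather*}
\|D^jx\|\le c_r^{-1}w^{-2j}\quad(1\le j\le r),\qquad
\|G_p(\Gamma,x(\Gamma))\|\le\eta/c_r,\\
\dist\bigl((\Gamma,x(\Gamma)),Q(p,\eta)\bigr)\le\sqrt{n+d}\,h .
\end{gather*}
\end{lemma}

\begin{proof}
Constants may depend on $r,d,\mathcal K,m$. At most $Ch^{-n-d}$ closed cubes of a grid of side $h$
meet $Q=Q(p,\eta)$. For small $h$ they lie in a fixed compact subset of $\Spd\times\R^d$. One of
them, $B$, satisfies $\vol\pi(Q\cap B)\ge cw$. Let $P$ be the Taylor polynomial of $G_p$ of degree
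$r-1$ at the center of $B$. Then $\|G_p-P\|\le C_1h^r=C_1\eta$ on $B$. The compact set
\[
Y=\{z\in B:\|P(z)\|\le(1+C_1)\eta\}
\]
contains $Q\cap B$, and $\|G_p\|\le(1+2C_1)\eta$ on $Y$.

Let $Y'$ consist of the lexicographically smallest point of each nonempty fiber of $\pi|_Y$. By the
Tarski--Seidenberg theorem, $Y'$ belongs to a semialgebraic family that depends only on $r$ and $d$.
It is a graph over $\pi(Y)$, so it has dimension $n$. By (R1), there is a $C^r$ map
$\phi:(0,1)^n\to Y'$, with derivatives bounded by one, such that the image of $\psi=\pi\circ\phi$
has volume at least $cw$.

The area formula gives $\int|\det D\psi|\ge cw$. The integrand is bounded, so there is a point $t_0$
at distance at least $cw$ from the boundary with $|\det D\psi(t_0)|\ge cw$. Thus
$\|D\psi(t_0)^{-1}\|\le C/w$. Since $D^2\psi$ is bounded, $\psi$ maps a ball of radius $cw$ around
$t_0$ diffeomorphically onto a set containing a ball of radius $cw^2$, and its inverse satisfies
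$\|D\psi^{-1}\|\le C/w$. Repeated differentiation of $D\psi^{-1}=(D\psi)^{-1}\circ\psi^{-1}$ gives
$\|D^j\psi^{-1}\|\le Cw^{1-2j}$ for $j\le r$. Define $x$ by
$(\Gamma,x(\Gamma))=\phi(\psi^{-1}(\Gamma))$ and take $c_r$ small enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Suppose that for some $r$ no pair $(p,\eta)$ meets the hypotheses of Lemma~\ref{lem:selection}. Then
$\vol\pi(Q(p,\eta))\le(1+\vol(\mathcal K)/c_r)\eta^{1/r}$ for all $p$ and $\eta$, and we are done.
We therefore assume that a pair $(p_r,\eta_r)$ meets them for every $r\ge2$, and derive a
contradiction. Let $x_r:O_r\to\R^d$ be the resulting maps. Note that $\eta_r^{1/r}\le c_r\le1/r$.

\medskip\noindent\emph{Step 1: calculus modulo small errors.}
Call a sequence of open balls $O_r$ \emph{large} if, for every $\epsilon>0$, their radii are
eventually at least $\eta_r^\epsilon$. Call a sequence $g=(g_r)$ of scalar or tensor valued functions
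on $O_r$ \emph{moderate} if, for all $j\ge0$ and $\epsilon>0$, eventually $g_r\in C^j$ and
$\sup\|D^jg_r\|\le\eta_r^{-\epsilon}$. Call it \emph{negligible}, written $g\approx0$, if it is
moderate and for some $\alpha>0$ eventually $\sup\|g_r\|\le\eta_r^\alpha$. We write $g\approx g'$
for $g-g'\approx0$.

Sums, products and derivatives of moderate sequences are moderate. Sums of negligible sequences are
negligible, and so is the product of a moderate and a negligible sequence. On large balls,
derivatives of negligible sequences are also negligible. Indeed, if $t$ is at most the radius of
$O_r$, every point of $O_r$ lies in a ball of radius $t$ contained in $O_r$, and Taylor's formula
gives
\[
\sup\|Dg_r\|\le2t^{-1}\sup\|g_r\|+2t\sup\|D^2g_r\|.
\]
Now take $t=\eta_r^{\alpha/2}$.

We omit the index $r$ when no confusion can arise. Let $J_j(\Gamma)$ be the symmetric tensor of
$j$-th derivatives in $x$ of $u_{p_r}$ at $(\Gamma,x_r(\Gamma))$, and put $H=J_2$. Since
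$c_r\ge\eta_r^{1/r}$, Lemma~\ref{lem:selection} shows that the balls $O_r$ are large, that $x$ and
all $J_j$ are moderate, and that
\[
J_1\approx0,\qquad\det H\approx0 .
\]
The chain rule and \eqref{eq:heat} give the exact identities
\begin{equation}\label{eq:chain}
\partial_SJ_j=J_{j+1}[\partial_Sx]+\tfrac12J_{j+2}[S]\qquad(j\ge0,\ S\in\Sym).
\end{equation}
Brackets denote contraction, so that $J_{j+2}[vv^\top]=J_{j+2}[v,v]$.

\medskip\noindent\emph{Step 2: the approximate kernel.}
Let $\sigma_1\le\dots\le\sigma_d$ be the singular values of $H$. Let $\ell$ be the largest index
such that $\sup_{O_r}\sigma_\ell\le\eta_r^\alpha$ along some subsequence, for some $\alpha>0$. It
exists because $\sigma_1\le|\det H|^{1/d}$. Pass to that subsequence. If $\ell=d$, set $\Pi=I$.

If $\ell<d$, put $\tau_r=\sup_{O_r}\sigma_{\ell+1}$. By maximality of $\ell$, for every $\epsilon>0$
we eventually have $\tau_r\ge\eta_r^\epsilon$. Singular values are Lipschitz functions of $H$, and
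$H$ is moderate. We can therefore replace the $O_r$ by smaller balls that are still large and on
which $\sigma_{\ell+1}\ge\tau_r/2$. Eventually $\sigma_\ell\le\tau_r/8$. Let
\[
\Pi=\frac1{2\pi i}\oint_{|\zeta|=\tau_r/4}(\zeta I-H)^{-1}\,d\zeta
\]
be the orthogonal projector associated with the $\ell$ eigenvalues of smallest modulus. The
resolvent has norm at most $8/\tau_r$ on the contour. Hence $\Pi$ is moderate, and
$\|\partial_S\Pi\|\le16\|\partial_SH\|/\tau_r$ pointwise. Also
$\|(I-\Pi)z\|\le2\|Hz\|/\tau_r$ for every vector $z$.

In both cases $\Pi$ is a moderate orthogonal projector of rank $\ell\ge1$. For every moderate
vector $z$ and every first-order derivation $X$ in $\Gamma$ with moderate coefficients,
\begin{equation}\label{eq:proj}
H\Pi=\Pi H\approx0,\qquad Hz\approx0\ \Rightarrow\ z\approx\Pi z,\qquad
XH\approx0\ \Rightarrow\ X\Pi\approx0 .
\end{equation}

\medskip\noindent\emph{Step 3: differentiation along the kernel.}
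Fix a constant vector $a\in\R^d$. Put $v=\Pi a$ and $X=\partial_{vv^\top}$, a derivation with
moderate coefficients. We claim that
\begin{equation}\label{eq:frozen}
Xx\approx\Pi\,Xx,\qquad Xv\approx0 .
\end{equation}
Below, a relation that is linear in a constant matrix $S$ remains true when $S$ is replaced by a
moderate matrix, as one sees by expanding in a basis.

Since $J_1\approx0$, identity \eqref{eq:chain} with $j=1$ gives
\begin{equation}\label{eq:first}
H\,\partial_Sx+\tfrac12J_3[S]\approx0 .
\end{equation}
Take the scalar product with $v$. As $Hv\approx0$ and $S$ is arbitrary, we get
$J_3[v,\cdot,\cdot]\approx0$. Now \eqref{eq:first} with $S=vv^\top$ gives $H\,Xx\approx0$. By
\eqref{eq:proj}, this proves the first part of \eqref{eq:frozen}.

Identity \eqref{eq:chain} with $j=0$ gives $\partial_SJ_0\approx\frac12\langle H,S\rangle$. The
second derivatives of $J_0$ commute, so
$\langle\partial_{S'}H,S\rangle\approx\langle\partial_SH,S'\rangle$ for all $S,S'\in\Sym$. Taking
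$S'=vv^\top$,
\[
\langle XH,S\rangle\approx v^\top(\partial_SH)v
=v^\top\partial_S(Hv)-(Hv)^\top\partial_Sv\approx0 .
\]
Thus $XH\approx0$. By \eqref{eq:proj}, $Xv=(X\Pi)a\approx0$, which completes \eqref{eq:frozen}.

\medskip\noindent\emph{Step 4: flatness to all orders.}
We show by induction that, for every $j\ge1$,
\begin{equation}\label{eq:flat}
J_j[\Pi a_1,\dots,\Pi a_j]\approx0\qquad\text{for all }a_1,\dots,a_j\in\R^d .
\end{equation}
This holds for $j=1$ and $j=2$. Suppose that it holds for $j$ and $j+1$, and let $v$ and $X$ be as
in Step 3. Apply $X$ to $J_j[v,\dots,v]\approx0$. By \eqref{eq:chain},
\[
J_{j+1}[Xx,v,\dots,v]+\tfrac12J_{j+2}[v,\dots,v]+j\,J_j[Xv,v,\dots,v]\approx0 .
\]
The last term is negligible by \eqref{eq:frozen}. So is the first, by \eqref{eq:frozen} and the
hypothesis for $j+1$. Hence $J_{j+2}[\Pi a,\dots,\Pi a]\approx0$ for every $a$, and polarization
gives \eqref{eq:flat} for $j+2$.

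\medskip\noindent\emph{Step 5: the contradiction.}
Let $\Gamma_r$ be the center of $O_r$, and let $v_r$ be a unit vector in the range of
$\Pi(\Gamma_r)$. Along a subsequence, $(p_r,\Gamma_r,x_r(\Gamma_r),v_r)$ converges to some
$(p,\Gamma,x,v)$, where the measures converge vaguely. The distance from
$(\Gamma_r,x_r(\Gamma_r))$ to $Q(p_r,\eta_r)$ tends to zero, so $\Gamma\in\mathcal K$ and
$u_p(\Gamma,x)\ge m$. By \eqref{eq:flat}, all derivatives of positive order of
$t\mapsto u_p(\Gamma,x+tv)$ vanish at $t=0$. This function is real analytic on $\R$, so it is a
constant, at least $m$. But it tends to zero as $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:morse}]
Let $p$ be the Gibbs measure. At a stationary point,
$\nabla^2f^{\Lambda,\delta}=-\delta\nabla^2u_p/u_p$. So $\Lambda$ fails to be regular exactly when
$G_p(\delta\Lambda,x)=0$ for some $x$. For given $\mathcal K$ and $m$, the set
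$\bigcap_{\eta>0}E(p,\eta)$ is null by Proposition~\ref{prop:gap}. Exhausting $\Spd$ by countably
many compact sets and taking $m=1,\frac12,\frac13,\dots$ proves the first assertion.

By Fubini's theorem in polar coordinates, for almost every $A$ the set of $\lambda$ such that
$\lambda A$ is not regular is null. This set is the projection of the real analytic set
$\{(\lambda,x):G_p(\delta\lambda A,x)=0\}$. Each connected component projects to a connected null
subset of $\R$, that is, to a point. By (R4) there are countably many components.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:linear} and~\ref{thm:rates}}\label{app:linear}

\begin{lemma}\label{lem:three}
Let $D\succeq0$ be symmetric, with $\|D\|\le B$ and no eigenvalue in $(1-\gamma,1+\gamma)$, where
$\gamma>0$. If $g_1=Dg_0+e_0$ and $g_2=Dg_1+e_1$, then
\[
\|g_2\|-2\|g_1\|+\|g_0\|\ge\frac{\gamma^2}{(1+B)^2}\|g_0\|-(B+2)\|e_0\|-\|e_1\| .
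\]
\end{lemma}

\begin{proof}
Let $v$ be a unit vector. Since $\|Dv\|^2=\langle D^2v,v\rangle\le\|D^2v\|$,
\[
(\|D^2v\|+1)^2-4\|Dv\|^2\ge\|D^2v\|^2+1-2\langle D^2v,v\rangle=\|(D^2-I)v\|^2\ge\gamma^2 .
\]
Dividing by $\|D^2v\|+1+2\|Dv\|\le(1+B)^2$ proves the case $e_0=e_1=0$. The general case follows from
$g_2=D^2g_0+De_0+e_1$ and the triangle inequality.
\end{proof}

\begin{lemma}\label{lem:path}
Work in normal coordinates. Let $\Delta>0$, $\gamma\in(0,1]$ and $\mathcal L=\{U\ge-\Delta\}$.
Suppose that $\nabla^2U(x)$ has no eigenvalue in $(-\gamma,\gamma)$ whenever $x\in\mathcal L$ and
$\|\nabla U(x)\|\le\gamma$. For $x^0\in\mathcal L$, put $x^{k+1}=T(x^k)$ and
$s_k=\|x^{k+1}-x^k\|$. Then $s_k=O(q^k)$ for some $q<1$, and
\[
\sum_ks_k\le C\gamma^{-3},\qquad
\#\{k:s_k>\varepsilon\}\le C\gamma^{-5}\log(2/\varepsilon)\quad(0<\varepsilon\le1),
\]
where $C$ depends only on $d$ and $\Delta$.
\end{lemma}

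\begin{proof}
By \eqref{eq:ascent}, the segments $[x^k,x^{k+1}]$ lie in $\mathcal L$ and $\sum_ks_k^2\le2\Delta$.
On $\mathcal L$, the derivatives of $U$ of orders one to three are bounded in terms of $d$ and
$\Delta$. Put $\theta=c_0\gamma^2$, with $c_0\in(0,1]$ to be chosen. At most $2\Delta/\theta^2$
indices have $s_k>\theta$, and they contribute at most $2\Delta/\theta$ to $\sum_ks_k$. The other
indices form at most $1+2\Delta/\theta^2$ intervals of integers, the last of which is infinite.

Let $k-1,k,k+1$ lie in one such interval. Put $D=DT(x^k)$ and $g_j=x^{j+1}-x^j$. Taylor's formula at
$x^k$ gives
\[
g_k=Dg_{k-1}+O(s_{k-1}^2),\qquad g_{k+1}=Dg_k+O(s_k^2),\qquad s_k\le Cs_{k-1}.
\]
Since $\|\nabla U(x^k)\|=s_k\le\gamma$, Lemma~\ref{lem:three} applies to $D$. If $c_0$ is small, it
yields
\[
s_{k+1}-2s_k+s_{k-1}\ge(c\gamma^2-C\theta)s_{k-1}\ge c_1\gamma^2s_k
\]
for some $c_1\in(0,1]$ depending only on $d$ and $\Delta$. Define $q\in(0,1)$ by
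$q+q^{-1}=2+c_1\gamma^2$. Then $1-q\ge c\gamma$. If $i\le j$ lie in one interval, then
\begin{equation}\label{eq:twosided}
s_k\le\theta\,(q^{k-i}+q^{j-k})\qquad(i\le k\le j).
\end{equation}
Indeed, the difference $z_k$ between the two sides is nonpositive at $i$ and $j$. It satisfies
$z_{k+1}+z_{k-1}\ge(2+c_1\gamma^2)z_k$, so it has no positive interior maximum.

On the infinite interval we let $j\to\infty$ and get $s_k\le\theta q^{k-i}$. By
\eqref{eq:twosided}, each interval contributes at most $2\theta/(1-q)$ to $\sum_ks_k$, and contains at
most $C\gamma^{-1}\log(2/\varepsilon)$ indices with $s_k>\varepsilon$. Summing over the intervals
finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Use normal coordinates and take $\Delta>-U(x^0)$. The set $\mathcal L$ is compact and $U$ is a Morse
function, so the hypothesis of Lemma~\ref{lem:path} holds for some $\gamma$. Hence
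$\|\nabla U(x^k)\|=s_k=O(q^k)$, which gives (i).

At a stationary point with $\nabla^2U\prec0$, the spectrum of $DT$ lies in $(0,1)$ by
\eqref{eq:cov}. Such a point is attracting, so its basin is open. At every other stationary point,
$DT$ has an eigenvalue greater than one. By \eqref{eq:cov} and (R2), the initial points that lead to
those form a null set. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Constants depend only on $d$ and $M$. Rescale $x$ by $(\lambda\delta)^{-1/2}$ and let $p$ be the
rescaled Gibbs measure. The sampling covariance becomes $A$, and the condition on $x^0$ becomes
$Z_p(I,x^0)\ge1/M$. Let $\mathcal K=\{A:\|A-I\|\le\frac12\}$. For $A\in\mathcal K$ we have
$A^{-1}\preceq2I$, so Jensen's inequality gives $Z_p(A,x^0)\ge Z_p(I,x^0)^2\ge M^{-2}$.

Put $\Delta=2\log M$ and $m=(3\pi)^{-d/2}M^{-2}$, so that $Z_p(A,x)\ge e^{-\Delta}$ implies
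$u_p(A,x)\ge m$. Apply Proposition~\ref{prop:gap} with $\eta=c(\beta\varrho^n)^{1/\kappa}$ and $c$
small. With probability at least $1-\beta$, we have $A\notin E(p,\eta)$. This event does not depend
on $x^0$.

Fix such an $A$ and write $u=u_p(A,\cdot)$. If $u(x)\ge m$ and $\|\nabla u(x)\|\le\eta/2$, then
$|\det\nabla^2u(x)|\ge\eta/2$. As $\nabla^2u$ is bounded, its eigenvalues at $x$ then have modulus at
least $c\eta$. At such points $m\le u\le C$ and
\[
\nabla^2\log u=u^{-1}\nabla^2u-(\nabla\log u)(\nabla\log u)^\top .
\]
The change $x\mapsto A^{-1/2}x$ to normal coordinates and its inverse have norm at most $\sqrt2$.
Hence the hypothesis of Lemma~\ref{lem:path} holds with $\gamma=c\eta$, for a small enough $c$.
Finally, in the original variables,
\[
s_k=\sqrt{\lambda/\delta}\,\|A^{1/2}\nabla f^{\Lambda,\delta}(x^k)\|
\ge\sqrt{\lambda/(2\delta)}\,\|\nabla f^{\Lambda,\delta}(x^k)\| .
\]
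Both bounds follow from Lemma~\ref{lem:path}, with $\nu=5n/\kappa$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:example} and~\ref{prop:transfer}}\label{app:example}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Let $P(y)$ be the polynomial inside the logarithm. It is at least $19/5$, so $f$ is real analytic
and satisfies (A1) and (A2). Put $a=\lambda/(1+\lambda)$ and $b=1-a$. Completing the square shows
that $e^{-f^{\lambda I,1}(x)}$ is a positive multiple of
\[
u(x)=e^{-b\|x\|^2/2}\,\E_{y\sim\mathcal N(bx,aI)}[P(y)] .
\]
Write $X_i=b^2x_i^2$. Then $\E y_i^2=X_i+a$ and $\E y_i^4=X_i^2+6aX_i+3a^2$, so
\[
u=e^{-(X_1+X_2)/(2b)}\Bigl[(X_1+3a+1)^2+4b^2+\tfrac{10}3X_2^2-4(1-5a)X_2\Bigr].
\]
For $\lambda<\frac14$ we have $1-5a>0$. On the axis $X_2=0$,
\[
\frac{\partial u}{\partial X_1}=-\frac{e^{-X_1/(2b)}}{2b}\bigl(X_1-(1-5a)\bigr)^2,\qquad
\frac{\partial u}{\partial X_2}<0 .
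\]
The point $x_\lambda$ corresponds to $X_1=1-5a$, $X_2=0$, so it is stationary. The function $u$ is
strictly decreasing along the positive $x_1$-axis. Hence $x_\lambda$ is not a local minimizer of the
envelope.

Write $x=x_\lambda+(\xi,\zeta)$. By the formulas above, the map $x\mapsto x+\lambda\nabla\log u(x)$
has the form
\[
\xi'=\xi-\alpha\xi^2+O(|\xi|^3+\zeta^2),\qquad\zeta'=\bigl(\mu+O(|\xi|+\zeta^2)\bigr)\zeta ,
\]
with $\alpha>0$ and $\mu<1$. By \eqref{eq:cov}, $\mu>0$. Consider the open set
$\{0<\xi<\xi_*,\ |\zeta|<\xi^2\}$. If $\xi_*$ is small, then on this set
\[
\xi'=\xi-\alpha\xi^2+O(\xi^3)\in(0,\xi-\alpha\xi^2/2),\qquad
|\zeta'|\le(\mu+O(\xi))\xi^2<(\xi')^2 .
\]
So the set is forward invariant, and along its orbits $\xi_k\to0$ and
$1/\xi_{k+1}-1/\xi_k\to\alpha$. Therefore $k\|x^k-x_\lambda\|\to1/\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
The iterates converge to a stationary point $x^\star$ by \cite[Theorem 2]{NLMV}, recalled in the
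introduction, applied to $f\circ\Lambda^{1/2}$ with stepsize one. By \eqref{eq:cov} and (R2), for
almost every $x^0$ we have $DT(x^\star)\preceq I$ in normal coordinates. This says that
$\nabla^2f^{\Lambda,\delta}(x^\star)\succeq0$. It also says that, in the original coordinates,
$\mu_{x^\star}$ has covariance at most $\delta\Lambda$. Its mean is $x^\star$.

Since $f$ is bounded below and $\nabla f$ grows at most linearly, we may differentiate
$\E_{z\sim\mathcal N(0,\delta\Lambda)}[e^{-f(x+z)/\delta}]$ under the expectation. As in
\cite{NLMV}, this gives $\nabla f^{\Lambda,\delta}(x)=\int\nabla f\,d\mu_x$. Hence
\[
\|\nabla f(x^\star)\|=\Bigl\|\int\bigl(\nabla f(x^\star)-\nabla f(y)\bigr)\,\mu_{x^\star}(dy)\Bigr\|
\le L\Bigl(\int\|y-x^\star\|^2\,\mu_{x^\star}(dy)\Bigr)^{1/2}\le L\sqrt{\delta\tr\Lambda}.\qedhere
\]
\end{proof}

\section{Varying parameters and sampling: proofs}\label{app:perturbed}

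In this appendix, $T$ and $U$ are written in the normal coordinates of $(\Lambda,\delta)$. If
$\Lambda$ is regular, each superlevel set of $U$ contains finitely many stationary points. If the
envelope is convex, it has exactly one stationary point. Indeed, otherwise it would be constant on
a segment, hence on a line by analyticity, which contradicts coercivity.

\begin{lemma}\label{lem:vanishing}
Suppose that each superlevel set of $U$ contains finitely many stationary points.
\begin{enumerate}
\item[(a)] If $a$ is not a stationary value of $U$, there is $\eta_a\in(0,1]$ such that $U(x)\ge a$
and $\|e\|\le\eta_a$ imply $U(T(x)+e)\ge a$.
\item[(b)] Let $x^{k+1}=T(x^k)+e_k$, where $e_k\mathbf 1_{\{\|x^k\|\le R\}}\to0$ for every $R$. Then
either $\|x^k\|\to\infty$, or $x^k$ converges to a stationary point of $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:ascent}, $T$ maps the compact set $\{U\ge a\}$ into the open set $\{U>a\}$. This gives
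(a).

For (b), suppose that $\|x^k\|\not\to\infty$. Then $\bar U=\limsup_kU(x^k)$ is finite. Let
$a<\bar U$ not be a stationary value. The sequence visits $\{U\ge a\}$ infinitely often, so by (a) it
eventually stays there. Such $a$ can be taken arbitrarily close to $\bar U$. Hence $(x^k)$ is
bounded, $e_k\to0$ and $U(x^k)\to\bar U$. It follows that $U(T(x^k))-U(x^k)\to0$. By
\eqref{eq:ascent}, $\nabla U(x^k)\to0$, and so $x^{k+1}-x^k\to0$. The cluster points thus form a
connected subset of a finite set of stationary points.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:schedule}}\label{app:schedule}

We may assume $f\ge0$. Then $f^je^{-f/t}$ is bounded for each $j$, locally uniformly in $t>0$. So
ZOPO is a smooth function of the stepsize matrix, the temperature and $x$ jointly. Put
$\omega_k=\|\Lambda_{k+1}-\Lambda_k\|+|\delta_{k+1}-\delta_k|$.

\emph{Boundedness.} For this part we use the original coordinates. If $(\delta_k)$ is constant, set
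$\delta'=\delta$. Let $p'=C_{\delta'}^{-1}e^{-f/\delta'}dy$ and
\[
\varphi_k(x,y)=\Bigl(\frac1{\delta_k}-\frac1{\delta'}\Bigr)f(y)
+\frac12(x-y)^\top(\delta_k\Lambda_k)^{-1}(x-y),\qquad
V_k(x)=-\log\int e^{-\varphi_k(x,y)}p'(dy).
\]
The coefficient of $f$ is either always zero or has a positive limit. So, for large $k$,
\[
\varphi_k(x,y)\ge c\|x-y\|^2,\qquad\varphi_{k+1}\le(1+C\omega_k)\varphi_k .
\]
Jensen's inequality gives $0\le V_{k+1}\le(1+C\omega_k)V_k$. The function $V_k$ equals
$f^{\Lambda_k,\delta_k}/\delta_k$ up to an additive constant, so \eqref{eq:ascent} gives
$V_k(x^{k+1})\le V_k(x^k)$. Since $\sum_k\omega_k<\infty$, the sequence $V_k(x^k)$ is bounded. For
large $k$, $V_k$ dominates the coercive function $-\log\int e^{-c\|x-y\|^2}p'(dy)$. Hence $(x^k)$ is
bounded.

\emph{Convergence and finite length.} Return to normal coordinates, and let $T_k$ be the map applied
at step $k$. Then $T_k\to T$ in $C^1$ on compact sets. By Lemma~\ref{lem:vanishing}(b), $x^k$
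converges to a stationary point $x^\star$. Put $D=DT(x^\star)$, $g_k=x^{k+1}-x^k$ and $s_k=\|g_k\|$.
Then
\[
g_{k+1}=T_{k+1}(x^{k+1})-T_k(x^k)=Dg_k+o(s_k)+O(\omega_k),
\]
and in particular $s_{k+1}\le C(s_k+\omega_k)$. Since $\Lambda$ is regular, $1$ is not an eigenvalue
of $D$. For large $k$, Lemma~\ref{lem:three} gives
\[
c\,s_k\le(s_{k+2}-s_{k+1})-(s_{k+1}-s_k)+C(\omega_k+\omega_{k+1}).
\]
The differences telescope, so $\sum_ks_k<\infty$. The matrices $\Lambda_k^{-1}$ are bounded, so the
gradients are summable as well.\qed

\subsection{Proof of Theorem~\ref{thm:sampled}}\label{app:sampled}

In normal coordinates, a step from $x$ draws $y_1,\dots,y_N\sim\mathcal N(x,I)$ and returns
$\sum_iw(y_i)y_i/\sum_iw(y_i)$, where $w=e^{-(f-\min f)/\delta}\in(0,1]$. Write the result as
$T(x)+e$.

\begin{lemma}\label{lem:noise}
For every compact $\mathcal X\subset\R^d$ there are $c,C>0$ such that, for all $x\in\mathcal X$,
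$N\ge1$ and $\eta\in(0,1]$,
\[
\PP(\|e\|>\eta)\le Ce^{-cN\eta^2},\qquad\E\|e\|\le CN^{-1/2}.
\]
\end{lemma}

\begin{proof}
We have $e=\bar z/\bar w$, where $\bar w$ and $\bar z$ are the sample means of $w(y_i)$ and of
$w(y_i)(y_i-T(x))$. The latter vectors are centered and are dominated by $\|y_i-T(x)\|$, so they are
sub-Gaussian uniformly on $\mathcal X$. Let $m>0$ be the minimum of $\E w(y_1)$ over
$x\in\mathcal X$. Hoeffding's inequality gives $\PP(\bar w<m/2)\le e^{-Nm^2/2}$ and
$\PP(\|\bar z\|>m\eta/2)\le Ce^{-cN\eta^2}$. This proves the first bound. We always have
$\|e\|\le\max_i\|y_i-T(x)\|$, so the Cauchy--Schwarz inequality gives
\[
\E\|e\|\le(2/m)\,\E\|\bar z\|+C\sqrt N\,e^{-Nm^2/4}\le CN^{-1/2}.\qedhere
\]
\end{proof}

Let $\PP_{k,x}$ be the law of the algorithm started from $x$ at time $k$, and let $e_k$ be the error
at step $k$. The sequence $(x^j)_{j>k}$ depends on $x$ only through the law of the $N_k$ samples of
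step $k$. The likelihood ratio of these samples between starting points $x'$ and $x$ has second
moment $e^{N_k\|x-x'\|^2}$. By the Cauchy--Schwarz inequality, every event $\mathcal E$ determined by
$(x^j)_{j>k}$ satisfies
\begin{equation}\label{eq:shift}
\PP_{k,x}(\mathcal E)\ge e^{-N_k\|x-x'\|^2}\,\PP_{k,x'}(\mathcal E)^2 .
\end{equation}

\emph{Part (i): convergence.} If $N_k/\log k\to\infty$, then $\sum_ke^{-cN_k}<\infty$ for every
$c>0$. By Lemma~\ref{lem:noise} and the Borel--Cantelli lemma, the hypothesis of
Lemma~\ref{lem:vanishing}(b) holds almost surely. So $x^k$ converges to a stationary point or tends to
infinity. Choose $a<U(x^0)$ that is not a stationary value. By Lemma~\ref{lem:vanishing}(a), the
sequence can leave the compact set $\{U\ge a\}$ only at a step with $\|e_k\|>\eta_a$. A union bound
gives $\PP(\|x^k\|\to\infty)\le C\sum_ke^{-cN_k}$.

\emph{Part (i): the limit is a strict local minimizer.} This is clear for a convex envelope, so let
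$\Lambda$ be regular. There are countably many stationary points. It suffices to exclude convergence
to a given stationary point $z$ at which $DT(z)$ has an eigenvalue greater than one.

Use coordinates $(x_s,x_u)$ centered at $z$, along the stable and unstable subspaces of $DT(z)$. Let
$x_u=g(x_s)$ be the graph given by (R3), and put $\chi(x)=\|x_u-g(x_s)\|$. This function is
$2$-Lipschitz near $z$. The point $\tilde x=(x_s,g(x_s))$ is mapped by $T$ into the graph, and
\[
T(x)-T(\tilde x)=DT(z)\bigl(0,x_u-g(x_s)\bigr)+o(\chi(x))\qquad(x\to z).
\]
Hence there are $\mu>1$ and $\rho>0$ such that $\chi(T(x))\ge\mu\chi(x)$ on $B(z,2\rho)$, and $\chi$
is $2$-Lipschitz on a ball containing $B(z,2\rho)$ and its image.

Let $\mathcal A_k$ be the event that $x^j\in B(z,\rho)$ for all $j>k$. Start from
$x'\in B(z,2\rho)$ at time $k$. On $\mathcal A_k$, the numbers $\chi(x^j)$ are bounded and satisfy
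$\chi(x^{j+1})\ge\mu\chi(x^j)-2\|e_j\|$ for $j\ge k$. Therefore, on $\mathcal A_k$,
\[
\chi(x')\le2\sum_{j\ge k}\mu^{k-j-1}\|e_j\|\,\mathbf 1_{\{x^j\in B(z,2\rho)\}} .
\]
By Lemma~\ref{lem:noise} and the monotonicity of $(N_j)$, the right-hand side has expectation at
most $C_0N_k^{-1/2}$. Markov's inequality gives $\PP_{k,x'}(\mathcal A_k)\le\frac12$ whenever
$\chi(x')\ge2C_0N_k^{-1/2}$.

Let $k$ be so large that $2C_0N_k^{-1/2}\le\rho$. From any $x\in B(z,\rho)$ we reach such a point
$x'$ by moving $x_u$ a distance $2C_0N_k^{-1/2}$ away from $g(x_s)$. Applying \eqref{eq:shift} to the
complement of $\mathcal A_k$, we obtain
\[
\PP_{k,x}(\mathcal A_k)\le1-\tfrac14e^{-4C_0^2}\qquad\text{for all }x\in B(z,\rho).
\]
Fix $k_0$. For all large $k$, the same number bounds $\PP(\mathcal A_{k_0}\mid x^0,\dots,x^k)$. By
L\'evy's zero--one law, these conditional probabilities converge to the indicator of
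$\mathcal A_{k_0}$. So $\PP(\mathcal A_{k_0})=0$ for every $k_0$, and $x^k\to z$ has probability
zero.

\emph{Part (ii).} There is $b>0$ with $N_k\le b\log k$ for infinitely many $k$. For these $k$,
monotonicity gives $\sum_{j\le k}e^{-N_j/(2b)}\ge\sqrt k$. So the series $\sum_je^{-N_j/(2b)}$
diverges.

Fix a closed ball $\mathcal X$ and a vector $h$ with $\|h\|^2=1/(2b)$. By \eqref{eq:cov}, there is
$\eta\in(0,1]$ such that $\|T(x+h)-T(x)\|\ge4\eta$ on $\mathcal X$. For each $x\in\mathcal X$, one of
the two points $x'\in\{x,x+h\}$ therefore satisfies $\|T(x')-x\|\ge2\eta$. By
Lemma~\ref{lem:noise}, $\PP_{k,x'}(\|x^{k+1}-x\|\ge\eta)\ge\frac12$ for large $k$, uniformly in
$x\in\mathcal X$. Then \eqref{eq:shift} gives
\[
\PP_{k,x}\bigl(\|x^{k+1}-x\|\ge\eta\bigr)\ge\tfrac14e^{-N_k/(2b)}\qquad(x\in\mathcal X).
\]
By the conditional Borel--Cantelli lemma, almost every run that stays in $\mathcal X$ makes
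infinitely many steps of length at least $\eta$. Every convergent run stays in a ball of integer
radius centered at the origin. Hence convergence has probability zero.\qed

\end{document}
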